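\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}

\title{A Direct Convergence Proof for the DMD Approximation\\ of the Distributional Koopman Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oprea, Townsend, and Yang showed that the dynamic mode decomposition (DMD) approximation of the Distributional Koopman Operator (DKO) converges almost surely as the number of snapshots grows. We prove their theorem from one matrix identity and one fourth-moment count. The proof does not invert an empirical Gram matrix, needs no information about its rank, and quotes no law of large numbers. It covers snapshots that are redrawn for each sample size, and it gives an explicit error bound under the same hypotheses.
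\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Koopman operators describe a nonlinear system through the linear evolution of its observables~\cite{koopman}, and DMD estimates such an operator from data by least squares~\cite{williams}. For random dynamical systems observed only in aggregate, Oprea, Townsend, and Yang~\cite{oty} introduced the DKO, whose observables are functions of probability distributions. Their main theorem~\cite[Thm.~5.1]{oty} states that the DMD matrix $D_m$, built from $m$ independent snapshots, converges almost surely to the best approximation $D_\infty$ of the DKO on the span of the chosen observables.

Convergence results of this type go back to Klus et al.~\cite{klus}. The simplest proof that we know of is the one given by Korda and Mezi\'c~\cite[Lem.~1 and Thm.~2]{korda}. It writes $D_m=Y_mG_m^{-1}$, where $G_m$ is the empirical Gram matrix, and appeals to the strong law of large numbers and the continuity of matrix inversion. The proof in~\cite{oty} takes this route and establishes the continuity with a Neumann series. Since $G_m$ can be singular, the route also requires an invertibility step, which Korda and Mezi\'c handle with an extra assumption. Llamazares-Elias et al.~\cite{llamazares} remove that assumption. Finite-data bounds have been derived by N\"uske et al.~\cite{nuske}, Philipp et al.~\cite{philipp}, and Fassler et al.~\cite{fassler}.

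In this note, we dispense with $G_m^{-1}$. The normal equations alone show that, for every $m$ and every data set,
\[
\frac{\|D_\infty-D_m\|_F}{c+\|D_\infty-D_m\|_F}\le\|Z_m\|_F,
\]
where $c$ is a constant and $Z_m$ is an average of $m$ bounded, centered, independent matrices. The fourth moments of the right-hand side are summable, and the theorem follows.

Both ingredients are classical. The identity behind the inequality is the standard one for perturbed linear systems~\cite[Sec.~7.1]{higham}, and dividing by the size of the computed solution is the idea behind the backward error of Rigal and Gaches~\cite{rigal}. Kuchibhotla et al.~\cite[Thm.~2.1]{kuchibhotla} also base their analysis of least squares on a deterministic inequality. The fourth-moment argument is Cantelli's~\cite{cantelli}. Our contribution is only to combine these ideas so that the invertibility and continuity steps disappear. We compare the resulting proof with the classical one in Subsection~\ref{sec:compare}.

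The rest of the note is arranged as follows. Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:convergence} proves the theorem and an error bound. Section~\ref{sec:examples} gives two examples that explain the form of the proof, and Section~\ref{sec:future} lists some remaining questions. Appendix~\ref{app:best} verifies that $D_\infty$ is the best approximation.

\section{Background}\label{sec:background}

We recall the DKO (see Subsection~\ref{sec:dko}) and its DMD approximation (see Subsection~\ref{sec:dmd}) from~\cite{oty}. Throughout, $\|\cdot\|_2$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

\subsection{The Distributional Koopman Operator}\label{sec:dko}

Consider a random dynamical system on a Polish space $M$, and let $\mathcal P(M)$ be the space of probability distributions on $M$ with the weak topology. Fix $\Delta t>0$, and let $q(x,B)$ be the probability that the system started at $x$ lies in the Borel set $B$ at time $\Delta t$. The transfer operator is the measurable map on $\mathcal P(M)$ given by $[T_{\Delta t}(\pi)](B)=\int q(x,B)\,d\pi(x)$.

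\begin{definition}[DKO]
A DKO observable is a bounded continuous function $h\colon\mathcal P(M)\to\mathbb R$. The DKO acts on it by $[\mathcal D_{\Delta t}h](\pi)=h(T_{\Delta t}(\pi))$.
\end{definition}

\subsection{Finite-Dimensional Approximation}\label{sec:dmd}

Fix DKO observables $h_1,\dots,h_n$ with span $V_n$, and a probability measure $\bP$ on $\mathcal P(M)$. Define the bounded measurable functions
\[
\psi(\pi)=(h_1(\pi),\dots,h_n(\pi))^\top,\qquad \phi(\pi)=\psi(T_{\Delta t}(\pi)),
\]
and the matrices
\begin{equation}\label{eq:Dinf}
Y=\int\phi\psi^\top d\bP,\qquad G=\int\psi\psi^\top d\bP,\qquad D_\infty=YG^{-1}.
\end{equation}
Here, $G$ is assumed to have a finite condition number, i.e., to be invertible. The matrix $D_\infty$ represents the best approximation of $\mathcal D_{\Delta t}$ on $V_n$ (see Lemma~\ref{lem:best}).

Given snapshots $\pi_1,\dots,\pi_m$, let $\Psi_m$ and $\Phi_m$ be the $n\times m$ matrices whose $j$th columns are $\psi(\pi_j)$ and $\phi(\pi_j)$, respectively. The DMD matrix of~\cite[Alg.~3.1]{oty} is $D_m=\Phi_m\Psi_m^\dagger$, where $\dagger$ denotes the pseudoinverse. Since $\Psi_m^\dagger\Psi_m$ is the orthogonal projector onto the range of $\Psi_m^\top$, the normal equations
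\begin{equation}\label{eq:normal}
D_mG_m=Y_m,\qquad G_m=\tfrac1m\Psi_m\Psi_m^\top,\qquad Y_m=\tfrac1m\Phi_m\Psi_m^\top,
\end{equation}
hold whatever the rank of $\Psi_m$.

\section{Convergence of the DMD Approximation}\label{sec:convergence}

\subsection{The Convergence Theorem}

We can now prove the theorem. The snapshots may depend on $m$, and no relation is assumed between those used for different values of $m$.

\begin{theorem}[{\cite[Thm.~5.1]{oty}}]\label{thm:main}
Let $h_1,\dots,h_n$ be linearly independent DKO observables whose Gram matrix $G$ has a finite condition number. Suppose that, for each $m$, the snapshots $\pi_1,\dots,\pi_m$ are i.i.d.\ with law $\bP$. Then, almost surely,
\[
\lim_{m\to\infty}\|D_\infty-D_m\|_F=0.
\]
\end{theorem}

\begin{proof}
Write $e_m=\|D_\infty-D_m\|_F$ and $c=1+\|D_\infty\|_F$, and set
\[
\xi_j=\begin{bmatrix}\phi(\pi_j)\psi(\pi_j)^\top-Y\\ \psi(\pi_j)\psi(\pi_j)^\top-G\end{bmatrix}G^{-1},
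\qquad
Z_m=\frac1m\sum_{j=1}^m\xi_j=\begin{bmatrix}Y_m-Y\\ G_m-G\end{bmatrix}G^{-1}.
\]
The $\xi_j$ are independent with mean zero, and $\|\xi_j\|_F\le b$ for a constant $b$ because the observables are bounded. By~\eqref{eq:normal},
\begin{equation}\label{eq:identity}
\begin{bmatrix}I&-D_m\end{bmatrix}Z_m=(D_mG-Y)G^{-1}=D_m-D_\infty .
\end{equation}
Taking norms gives $e_m\le(1+\|D_m\|_F)\|Z_m\|_F\le(c+e_m)\|Z_m\|_F$, that is,
\begin{equation}\label{eq:ratio}
\frac{e_m}{c+e_m}\le\|Z_m\|_F .
\end{equation}

Next, expand $\|Z_m\|_F^4=m^{-4}\sum_{i,j,k,l}\langle\xi_i,\xi_j\rangle\langle\xi_k,\xi_l\rangle$. A term in which some index appears exactly once has mean zero. In every other term the four indices match in pairs, so there are at most $3m^2$ such terms, each at most $b^4$. Hence,
\begin{equation}\label{eq:moment}
\E\|Z_m\|_F^4\le 3b^4/m^2 .
\end{equation}
The series $\sum_m\|Z_m\|_F^4$ therefore has finite expectation, so its terms tend to zero almost surely. By~\eqref{eq:ratio}, so does $e_m/(c+e_m)$, and hence so does $e_m$.
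\end{proof}

The proof uses no property of $D_m$ other than~\eqref{eq:normal}. It therefore applies to every least-squares solution, and not only to the one selected by the pseudoinverse.

\subsection{Comparison with the Classical Proof}\label{sec:compare}

Under the hypotheses of Theorem~\ref{thm:main}, the classical proof has three steps:
\begin{enumerate}
\item Show that $Y_m\to Y$ and $G_m\to G$ almost surely.
\item Show that $G_m$ is eventually invertible, so that $D_m=Y_mG_m^{-1}$ from a random index onward.
\item Show that $G_m^{-1}\to G^{-1}$, and pass to the limit in the product.
\end{enumerate}
The proof above keeps the first step and proves it in full. It replaces the other two by the identity~\eqref{eq:identity} and the triangle inequality, with no case distinction.

If the strong law and the facts about inversion are all quoted, then the classical proof also takes only a few lines. The saving is thus in what the proof depends on, and it is a modest one. For a single sequence of snapshots, a reader who grants the strong law can stop at~\eqref{eq:ratio}. When snapshots are redrawn for each $m$, as the hypothesis permits, the usual strong law does not apply, and the first step needs a result such as that of Hsu and Robbins~\cite{hsu}. The count~\eqref{eq:moment} covers both cases at once.

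\subsection{An Explicit Error Bound}

Since~\eqref{eq:ratio} and~\eqref{eq:moment} hold for each $m$, they also give an explicit bound of the kind discussed after~\cite[Thm.~5.1]{oty}, with no further assumptions.

\begin{corollary}\label{cor:bound}
In the setting of Theorem~\ref{thm:main}, let $\kappa=\|G^{-1}\|_2\sup_\pi\|\psi(\pi)\|_2^2$. If $0<\delta<1$ and $m\ge64\kappa^2/\sqrt\delta$, then with probability at least $1-\delta$,
\[
\|D_\infty-D_m\|_F\le\frac{8\kappa(1+\kappa)}{\delta^{1/4}\sqrt m}.
\]
\end{corollary}

\begin{proof}
The matrices $\phi\psi^\top G^{-1}$ and $\psi\psi^\top G^{-1}$ have Frobenius norm at most $\kappa$, and so do their means. Thus, $c\le1+\kappa$ and we may take $b=2\sqrt2\,\kappa$. Let $t=4\kappa\delta^{-1/4}m^{-1/2}$, so that $t\le1/2$. By~\eqref{eq:moment} and Markov's inequality, $\|Z_m\|_F>t$ has probability at most $192\kappa^4/(m^2t^4)<\delta$. Outside this event, \eqref{eq:ratio} gives $e_m\le ct/(1-t)\le2ct$.
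\end{proof}

The dependence on $\delta$ is not optimal. For extended DMD, Philipp et al.~\cite[Thm.~4.8]{philipp} obtain exponential tails from Hoeffding's inequality.

\section{Examples}\label{sec:examples}

We illustrate the two difficulties that~\eqref{eq:ratio} avoids. Let $M=\{0,1\}$, and let the dynamics send both states to $1$ in one step. Identify a distribution $\pi$ with $x=\pi(\{1\})$, and let $\bP$ be the uniform law on $[0,1]$. We take a single observable $h$ with $h(1)=1$, so that $\phi\equiv1$.

\begin{example}[Singular Gram Matrices]
Let $h(x)=\max\{2x-1,0\}$. Then $G=1/6$, so Theorem~\ref{thm:main} applies. However, $G_m=0$ with probability $2^{-m}$. There is thus no sample size at which $D_m=Y_mG_m^{-1}$ holds almost surely, and~\cite[Assumption~1]{korda} fails.
\end{example}

\begin{example}[Errors without Moments]
Let $h(x)=e^{1-1/x}$ with $h(0)=0$. The largest snapshot $x_*$ has density $mx^{m-1}$, and almost surely
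\[
D_m=\frac{\sum_jh(x_j)}{\sum_jh(x_j)^2}\ge\frac1{h(x_*)}.
\]
Hence, $\E D_m^p\ge\int_0^1e^{p(1/x-1)}mx^{m-1}\,dx=\infty$ for every $m\ge1$ and $p>0$. The error $e_m$ has no finite moment of positive order, so Cantelli's argument cannot be applied to it directly. It does apply to the ratio $e_m/(c+e_m)$.
\end{example}

\section{Future Directions}\label{sec:future}

Inequality~\eqref{eq:ratio} is deterministic, so other sampling schemes require only a new estimate of $Z_m$. We mention two that are not treated here.

\begin{description}
\item[Dependent snapshots:] The experiments in~\cite{oty} include snapshots taken along one orbit of the transfer operator. It would be useful to know when such data determine an invertible limiting Gram matrix.
\item[Finitely many particles:] Replacing each snapshot by an empirical distribution generally biases $Z_m$. A bound on this bias would show how to divide a fixed budget between snapshots and particles.
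\end{description}

\appendix
\section{The Best Approximation Property}\label{app:best}

For completeness, we prove the standard fact that identifies the limit in Theorem~\ref{thm:main}. A matrix $D$ represents the operator on $V_n$ that sends $g=\mathbf g^\top\psi$ to $\mathbf g^\top D\psi$. Its residual with respect to $\mathcal D_{\Delta t}$ is the operator $\mathcal E_D\colon V_n\to\mathcal L^2(\bP)$ given by $\mathcal E_Dg=\mathbf g^\top(\phi-D\psi)$. Set
\[
E(D)=\int(\phi-D\psi)(\phi-D\psi)^\top d\bP .
\]
The entries of $G^{-1/2}\psi$ form an orthonormal basis of $V_n$, so the Hilbert--Schmidt norm satisfies $\|\mathcal E_D\|_{\mathrm{HS}}^2=\operatorname{tr}(G^{-1}E(D))$. In~\cite{oty}, this norm is written as $\|G^{-1}E\|_F$. That expression is quadratic in the residual, so we use the standard definition. The matrix $D_\infty$ in the theorem there is the solution of $Y=D_\infty G$, exactly as in~\eqref{eq:Dinf}.

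\begin{lemma}\label{lem:best}
The matrix $D_\infty$ minimizes $\|\mathcal E_Dg\|_{\mathcal L^2(\bP)}$ for every $g\in V_n$, and it is the unique minimizer of $\|\mathcal E_D\|_{\mathrm{HS}}$.
\end{lemma}

\begin{proof}
Since $\int(\phi-D_\infty\psi)\psi^\top d\bP=Y-D_\infty G=0$, we have
\[
E(D)=E(D_\infty)+(D-D_\infty)G(D-D_\infty)^\top .
\]
The last term is positive semidefinite and $\|\mathcal E_Dg\|_{\mathcal L^2(\bP)}^2=\mathbf g^\top E(D)\mathbf g$, which gives the first claim. Multiplying by $G^{-1}$ and taking traces, we find that
\[
\|\mathcal E_D\|_{\mathrm{HS}}^2=\|\mathcal E_{D_\infty}\|_{\mathrm{HS}}^2+\|G^{-1/2}(D-D_\infty)G^{1/2}\|_F^2,
\]
which gives the second.
\end{proof}

\end{document}
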